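# The Price of Label Weighting in Cost-Sensitive Online Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much label weights can guarantee in cost-sensitive online multi-label classification. The CS-DPP algorithm of Chu, Huang and Lin computes weights from its own predictions, runs a regressor on the weighted labels, and rounds the output. We measure such a design by its *ratio*: the factor by which its cost on an adversarial stream can exceed that of the best constant prediction, given only that the regressor has vanishing average regret.

For the example-based F1 loss on $K$ labels, the weights of CS-DPP lose a factor $\Omega(\sqrt K)$. We prove that the best ratio tends to exactly $1+\sqrt2$ as $K\to\infty$. The lower bound covers all prediction-dependent convex surrogates and all affine maps before rounding, and two explicit weights attain it. If the rounding thresholds may be drawn from any fixed distribution, the limit is exactly $2$, whereas the Hamming loss admits ratio $1$. With an arbitrary fixed decoder and codes of dimension $M\ge2$, the best ratio is $2^{\Theta(K/M)}$ for large $K/M$.

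## 1 Introduction

In multi-label classification (MLC), a learner predicts a set of labels for each instance. The prediction is often scored by a cost that couples the labels, such as the F1 loss. When examples arrive as a stream, it is attractive to keep one score per label and to obtain the prediction by rounding.

Label weighting connects such scores to a coupled cost. After each prediction, the cost is converted into one weight per label, and an online regressor is updated on the weighted labels. Cost-sensitive dynamic principal projection (CS-DPP) [3] combines this idea with label space dimension reduction (LSDR). Its analysis bounds the cost by a weighted squared error and bounds the regret on that error.

These two bounds do not compare the cost of the learner with the cost of any other predictor. The weights depend on the learner's own mistakes, so they may misrepresent a competitor. Our goal is to find the best comparison that any choice of weights can provide.

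Section 2 fixes the setting and reviews earlier work. In Section 3 we construct a stream on which CS-DPP fails, define a framework containing all its reweightings, and determine the best ratio under rounding. Section 4 treats randomized rounding and arbitrary low-dimensional decoders. Table 1 collects the results, and the proofs are in Appendix A.

**Table 1.** Ratios in the sense of Definition 2. The middle rows are limits as $K\to\infty$.

| Design | F1 loss | Accuracy loss |
|---|---|---|
| Weights of CS-DPP | $\Omega(\sqrt K)$ | $\Omega(\sqrt K)$ |
| Best scheme, fixed thresholds | $1+\sqrt2$ | $2$ |
| Best scheme, random thresholds | $2$ | $2$ |
| Best scheme, any decoder, $2\le M\ll K$ | $2^{\Theta(K/M)}$ | $2^{\Theta(K/M)}$ |

## 2 Preliminaries and Related Work

We identify a label vector with its set of positive labels $Y\subseteq[K]$, and write $\mathbf 1_Y$ for the indicator vector of $Y$. At iteration $t$, the learner receives $\mathbf x_t$, predicts $\hat Y_t$, observes $Y_t$ and pays $c(Y_t,\hat Y_t)$. Any of the $2^K$ label sets may occur. We put $\mathrm{round}(\mathbf s)=\{k:\mathbf s[k]\ge0\}$.

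Throughout, we fix $\kappa\in[\frac12,1]$ and use the cost
$$c(Y,\hat Y)=\frac{\kappa|Y\triangle\hat Y|}{|Y\cap\hat Y|+\kappa|Y\triangle\hat Y|},\qquad c(\emptyset,\emptyset)=0 .$$
The F1 loss is the case $\kappa=\frac12$, and the Accuracy (Jaccard) loss is the case $\kappa=1$. If $|Y|=n$ and the prediction has $a$ false negatives and $b$ false positives, the cost is
$$f(a,b)=\frac{\kappa(a+b)}{n-a+\kappa(a+b)} .$$

CS-DPP takes its encoder from principal label space transformation [13] and adapts its weights from the condensed filter tree [10]. Eelbode et al. [6] found that weighted Hamming similarities with prediction-independent class weights do not approximate the F1 or Jaccard scores. Waegeman et al. [14] computed the worst-case F1 regret of several particular decision rules. These results do not cover weights that react to the prediction.

Another line of work builds convex surrogates with one score per label. It includes the Lovász hinge [15, 1] and an extension to the F1 loss [16]. Finocchiaro, Frongillo and Nueve [7] showed that the Lovász hinge is inconsistent for non-modular losses. Rounding a Lovász extension at one half loses at most a factor $2$, an argument used by Iwata and Nagano [9]. This gives ratio $2$ for the Accuracy loss, and hence $4$ for the F1 loss. Cover's classical argument [4] gives a lower bound of $2$ for deterministic prediction. The fixed-threshold Accuracy entry of Table 1 therefore follows from known ideas, while the F1 entry was left between $2$ and $4$.

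With unrestricted decoders, exact statistical consistency needs $\Theta(K^2)$ convex scores for the F1 loss [19, 17] and exponentially many for the Accuracy loss [18]. Those lower bounds exclude exact consistency, but they do not determine a multiplicative gap. We know of no earlier work that determines the other optimal ratios in Table 1.

## 3 Optimal Label Weighting

We first examine the weights of CS-DPP. We then define the general framework and give matching upper and lower bounds.

### 3.1 The Weights of CS-DPP

CS-DPP sets the weight $\delta^{(k)}$ to the extra cost of an error on label $k$, when earlier labels are correct and later labels are as predicted. It regresses on $\mathbf C\mathbf y$, where $\mathbf y\in\{\pm1\}^K$ is the truth and $\mathbf C=\mathrm{diag}(\sqrt{\delta^{(k)}})$. To isolate the effect of the weights, we give it the full code dimension.

**Proposition 1.** *Let $K\ge8$ and $m=\lfloor\sqrt{K/2}\rfloor$. There is a stream with constant features on which CS-DPP, with $M=K$, reference point $\mathbf 0$ and any label order, has limiting average cost $m/(m+1)$. A constant prediction has limiting average cost $1/(m+1)$, and so does the same algorithm with uniform weights.*

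### 3.2 General Framework

**Definition 2.** A *scheme* of dimension $M$ consists of:

- a compact convex code set $Z\subset\mathbb R^M$;
- a decoder $\psi$ that maps each code to a possibly random label set;
- a continuous convex surrogate $\ell_{Y,\mathbf z}:Z\to\mathbb R$ for each truth $Y$ and each current code $\mathbf z$.

The regret of a sequence $(Y_t,\mathbf z_t)_{t\le T}$ is
$$\mathcal R=\sum_t\ell_{Y_t,\mathbf z_t}(\mathbf z_t)-\min_{\mathbf u\in Z}\sum_t\ell_{Y_t,\mathbf z_t}(\mathbf u).$$
The scheme *has ratio* $\alpha\ge1$ if, for every $\eta>0$, there is $\delta>0$ such that every finite sequence with $\mathcal R\le\delta T$ satisfies
$$\sum_t\mathbb E\,c(Y_t,\psi(\mathbf z_t))\le\alpha\min_{S\subseteq[K]}\sum_tc(Y_t,S)+\eta T .$$
A *rounding scheme* has $\psi(\mathbf z)=\mathrm{round}(\mathbf P^\top\mathbf z+\mathbf o)$ for some $\mathbf P\in\mathbb R^{M\times K}$ and $\mathbf o\in\mathbb R^K$. The dimension $M$ is unrestricted.

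To place CS-DPP in this framework, take its score vector $\mathbf s\in\mathbb R^K$ as the code. Its prediction and reconstruction errors add up to $\|\mathbf s-\mathbf C\mathbf y\|^2$, however the projection moves. The matrix $\mathbf C$ is determined by the truth and the current score. Thus CS-DPP defines a rounding scheme on any bounded ball of scores, and so does every other rule for choosing $\mathbf C$ from these data.

As in the analysis of [3], the regressor enters only through its regret. A lower bound on the ratio rules out every guarantee of that form. It does not assert that a particular regressor follows the offending sequence.

All our lower bounds start from the following lemma. It replaces streams and weights by a static requirement: a weighted average of the codes of several predictions must decode to something competitive with those predictions.

**Lemma 3.** *Suppose a scheme has ratio $\alpha$. For every sufficiently small $\eta>0$, there are $\mathbf u_S\in Z$ and $\lambda_S>0$, for $S\subseteq[K]$, with the following property. For every distribution $\pi$ on label sets and every $Y$,*
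$$\mathbb E\,c(Y,\psi(\mathbf z_\pi))\le\alpha\,\mathbb E_{S\sim\pi}\,c(Y,S)+\eta,\qquad\text{where }\ \mathbf z_\pi=\frac{\mathbb E_\pi[\lambda_S\mathbf u_S]}{\mathbb E_\pi[\lambda_S]} .\tag{1}$$

The proof is a minimax argument, similar in spirit to the dual description of no-regret guarantees in games [11].

### 3.3 Weights That Attain the Optimal Ratio

Define
$$\alpha^*=1+\frac1{\sqrt\kappa},\qquad\theta=\frac1{\alpha^*}.$$
For the F1 loss, $\alpha^*=1+\sqrt2$ and $\theta=\sqrt2-1$.

> **Algorithm 1.** At each iteration:
>
> 1. Obtain $\mathbf p_t\in[0,1]^K$ from the regressor and predict $\hat Y_t=\{k:\mathbf p_t[k]\ge\theta\}$.
> 2. Observe $Y_t$. Count the false negatives $a$ and the false positives $b$.
> 3. Give each false negative the weight $w^-=(\partial_af)\big((1-\theta)a,\,0\big)$.
> 4. Give each false positive the weight $w^+=\big(f(a,b)-f(a,0)\big)/b$, and each correct label the weight $0$.
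> 5. Update the regressor with $\ell_t(\mathbf p)=\sum_kw_k\,\big|\mathbf p[k]-\mathbf 1_{Y_t}[k]\big|$.

**Theorem 4.** *For every stream, every regressor and all label sets $S_1,\dots,S_T$, Algorithm 1 satisfies*
$$\sum_tc(Y_t,\hat Y_t)\le\alpha^*\sum_tc(Y_t,S_t)+\alpha^*\sum_t\big(\ell_t(\mathbf p_t)-\ell_t(\mathbf 1_{S_t})\big).$$
*In particular, it is a rounding scheme with ratio $\alpha^*$. Each $\ell_t$ is affine on $[0,1]^K$ and takes values in $[0,3]$.*

The competitor may depend on the features. For a finite class $\mathcal H$ of predictors, let $\mathbf p_t$ be the exponentially weighted average of the vectors $\mathbf 1_{h(\mathbf x_t)}$. Its regret is at most $3\sqrt{(T/2)\ln|\mathcal H|}$ [2, Theorem 2.2]. If $\mathcal H$ is a product of one class per label, the computation separates over the labels. For constant predictors it takes $O(K)$ time per iteration.

### 3.4 No Weights Do Better

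**Theorem 5.** *For every $\alpha<\alpha^*$ and all sufficiently large $K$, no rounding scheme of any dimension has ratio $\alpha$. For the F1 loss, the ratio of every rounding scheme is at least*
$$1+\sqrt2-O\!\left(\frac{\log\log K}{\log K}\right).$$

To see where the constant comes from, read (1) as a vote among predictions. Suppose all votes are equal and a label needs a share $\theta$ of them. A very large set with share $\theta$ can spoil an otherwise correct prediction, which forces $\alpha\ge1/\theta$. In the other direction, voters who each name just under a fraction $\theta$ of the truth can elect the empty set. For the F1 loss this forces $\alpha\ge(1+\theta)/(1-\theta)$. The two bounds meet at $\theta=\sqrt2-1$.

A general scheme may give each set a different vote on each label. The proof shows that, to avoid both failures, the votes must grow geometrically along a sequence of shrinking sets. Comparison with the empty set caps the votes, which gives a contradiction.

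## 4 Generalization to Other Decoders

We next ask how much of the loss is caused by deterministic rounding, and what remains when the decoder is unrestricted.

### 4.1 Randomized Rounding

A *randomized rounding scheme* has $\psi(\mathbf z)=\mathrm{round}(\mathbf P^\top\mathbf z+\mathbf o)$, where $\mathbf o$ is drawn afresh from a fixed distribution on $\mathbb R^K$. The coordinates of $\mathbf o$ may be arbitrarily dependent. This includes independent rounding and rounding with one common threshold. Weights computed from the realized prediction are covered by taking the expected surrogate.

For the Hamming loss, a uniform threshold makes the expected cost affine in the scores, so the ratio is $1$. For our costs a gap remains.

**Theorem 6.**

1. *There is a randomized rounding scheme with ratio $2$ whose surrogates are weighted absolute errors.*
2. *For every $\alpha<2$ and all sufficiently large $K$, no randomized rounding scheme of any dimension has ratio $\alpha$.*

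Part 1 uses the threshold rounding and Lovász weights of online submodular minimization [8]. Part 2 uses Ramsey's theorem to find a small set and a much larger set that vote alike. The decoder then cannot retain the small set without admitting many labels of the large one.

### 4.2 Arbitrary Decoders with Reduced Dimension

Without a dimension limit, ratio $1$ is attained by using a distribution over label sets as the code. LSDR asks instead for $M\ll K$.

**Theorem 7.** *Every scheme of dimension $M$ with ratio $\alpha$ satisfies*
$$\alpha\ge\frac{e^{K/(8(M+1))}-1}{40}.$$
*For $2\le M\le K$, there is a scheme of dimension at most $M$ with ratio $3h4^h$, where $h=\lceil K/\lfloor M/2\rfloor\rceil\le4K/M$.*

The lower bound uses a volume argument of the kind found in sparse recovery [5]. It concerns a fixed decoder. A projection that moves during the stream counts as dimension $K$ in Definition 2, and is subject to Theorem 5 instead.

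## 5 Conclusion

We determined what a regret bound can guarantee for label weighting on adversarial streams. For the F1 loss, the weights of CS-DPP lose a factor that grows with $K$. As $K\to\infty$, the best weights lose exactly $1+\sqrt2$ with fixed thresholds and exactly $2$ with random thresholds. A constant ratio with a fixed decoder requires code dimension proportional to $K$.

Two questions remain. One is the exact ratio for $K$ scores when the threshold may depend on the whole score vector. The other is whether regressors with stronger guarantees, such as vanishing swap regret, allow smaller constants.

## References

1. Berman, M., Rannen Triki, A., Blaschko, M.B.: The Lovász-Softmax loss. CVPR (2018)
2. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
3. Chu, H.-M., Huang, K.-H., Lin, H.-T.: Dynamic principal projection for cost-sensitive online multi-label classification. arXiv:1711.05060 (2017)
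4. Cover, T.M.: Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory (1965)
5. Do Ba, K., Indyk, P., Price, E., Woodruff, D.P.: Lower bounds for sparse recovery. SODA (2010)
6. Eelbode, T., et al.: Optimization for medical image segmentation: theory and practice when evaluating with Dice score or Jaccard index. IEEE Transactions on Medical Imaging (2020)
7. Finocchiaro, J., Frongillo, R., Nueve, E.: The structured abstain problem and the Lovász hinge. COLT (2022)
8. Hazan, E., Kale, S.: Online submodular minimization. JMLR 13 (2012)
9. Iwata, S., Nagano, K.: Submodular function minimization under covering constraints. FOCS (2009)
10. Li, C.-L., Lin, H.-T.: Condensed filter tree for cost-sensitive multi-label classification. ICML (2014)
11. Nadav, U., Roughgarden, T.: The limits of smoothness: a primal-dual framework for price of anarchy bounds. WINE (2010)
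12. Ramsey, F.P.: On a problem of formal logic. Proc. London Math. Soc. 30 (1930)
13. Tai, F., Lin, H.-T.: Multilabel classification with principal label space transformation. Neural Computation 24 (2012)
14. Waegeman, W., Dembczyński, K., Jachnik, A., Cheng, W., Hüllermeier, E.: On the Bayes-optimality of F-measure maximizers. JMLR 15 (2014)
15. Yu, J., Blaschko, M.B.: The Lovász hinge: a novel convex surrogate for submodular losses. arXiv:1512.07797 (2015)
16. Yu, J., Blaschko, M.B.: A convex surrogate operator for general non-modular loss functions. AISTATS (2016)
17. Zhang, M.: Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399 (2026)
18. Zhang, M.: Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549 (2026)
19. Zhang, M., Ramaswamy, H.G., Agarwal, S.: Convex calibrated surrogates for the multi-label F-measure. ICML (2020)

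## Appendix A. Proof of Lemmas and Theorems

We first record some properties of the cost. Let $n=|Y|\ge1$ and $d=n-(1-\kappa)a+\kappa b$, so that $f=1-(n-a)/d$. For $0\le a\le n$ and $b\ge0$,
$$\partial_af=\frac{\kappa(n+b)}{d^2},\qquad\partial_b\partial_af=\frac{\kappa\big(d-2\kappa(n+b)\big)}{d^3}\le0 .\tag{2}$$
The inequality uses $\kappa\ge\frac12$. The function $f$ is nondecreasing in both arguments, convex in $a$ and concave in $b$. Since $d\ge\kappa n$, we also have $\partial_af(a,0)\le2/n$.

For any prediction $D$, put $e=|Y\triangle D|$. The definition of $c$ gives
$$1-c(Y,D)\le\frac{2|Y\cap D|}{|Y\cup D|},\qquad\tfrac13\min(1,e/n)\le c(Y,D)\le\min(1,e/n).\tag{3}$$
We write $\delta_S$ for the point mass at $S$.

### A.1 Proof of Proposition 1

Take $\mathbf x_t=1$. With $M=K$ the projection loses nothing, so CS-DPP predicts $\mathrm{round}(\sum_{i<t}\mathbf C_i\mathbf y_i)$.

When the truth is $\emptyset$, we have $\delta^{(k)}=1$ if no later label is predicted, and $\delta^{(k)}=0$ otherwise. Start with $K$ copies of $\emptyset$. The coordinates of the sum become negative one after another, starting with the last.

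Now repeat a period consisting of one copy of $\emptyset$ and $m$ copies of $[K]$. While the prediction is $\emptyset$, the first example subtracts $1$ from every coordinate. Each other example adds at most $\sqrt{2/K}$, because $\partial_af(a,0)\le2/K$. The sum therefore stays negative, and CS-DPP pays $m$ per period.

The constant prediction $[K]$ pays $1$ per period. Since $m\ge2$, uniform weights eventually produce this prediction at every iteration. ∎

### A.2 Proof of Lemma 3

Write $\bar c(Y,\mathbf z)=\mathbb E\,c(Y,\psi(\mathbf z))$. Let $2\eta$ be less than the smallest positive value of $c$, and take $\delta$ from Definition 2. Fix $S$. On the compact convex set $\{(\lambda,\lambda\mathbf u):0\le\lambda\le1/\delta,\ \mathbf u\in Z\}$, define
$$g_{Y,\mathbf z}(\lambda,\lambda\mathbf u)=\bar c(Y,\mathbf z)-\alpha c(Y,S)-\lambda\big(\ell_{Y,\mathbf z}(\mathbf z)-\ell_{Y,\mathbf z}(\mathbf u)\big).$$
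Each such function is continuous and convex, since $\lambda\ell_{Y,\mathbf z}(\mathbf u)$ is the perspective of a continuous convex function.

Consider the average of these functions along a finite sequence.

- If $\mathcal R\le\delta T$, the average is at most $\eta$ at $\lambda=0$.
- Otherwise it is at most $0$ at $\lambda=1/\delta$, with $\mathbf u$ the minimizer in the definition of $\mathcal R$.

Rational weights are dense, so every finite convex combination of the functions has minimum at most $\eta$. By the minimax theorem, any finitely many of them are simultaneously at most $\eta$ at some point. By compactness, the same holds for all of them. This gives $\lambda_S\ge0$ and $\mathbf u_S\in Z$ with
$$\bar c(Y,\mathbf z)\le\alpha c(Y,S)+\eta+\lambda_S\big(\ell_{Y,\mathbf z}(\mathbf z)-\ell_{Y,\mathbf z}(\mathbf u_S)\big)\quad\text{for all }Y,\mathbf z.\tag{4}$$

In particular, $\bar c(S,\mathbf u_S)\le\eta$ for every $S$. Suppose $\lambda_S=0$ and take $S'\ne S$. Then $\bar c(S,\mathbf u_{S'})+\bar c(S',\mathbf u_{S'})\le2\eta$. This is impossible, because no prediction equals both $S$ and $S'$. Hence $\lambda_S>0$.

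Finally, set $\mathbf z=\mathbf z_\pi$ in (4) and average over $S\sim\pi$. The last term has nonpositive mean by Jensen's inequality. ∎

### A.3 Proof of Theorem 4

Fix an iteration and drop its index. It suffices to find a number $w_0$ such that, for every $S$,
$$\theta\,c(Y,\hat Y)\le\ell(\mathbf p)-w_0\qquad\text{and}\qquad\ell(\mathbf 1_S)-w_0\le c(Y,S).\tag{5}$$
If $Y=\emptyset$, each false positive has weight $1/b$, and (5) holds with $w_0=0$. Otherwise put $a_0=(1-\theta)a$ and $w_0=w^-a_0-f(a_0,0)$. Terms involving $w^+$ are absent when $b=0$.

*First inequality.* False negatives have scores below $\theta$, and false positives have scores at least $\theta$. Hence
$$\ell(\mathbf p)-w_0\ge f(a_0,0)+\theta\big(f(a,b)-f(a,0)\big).$$
It remains to show $f(a_0,0)\ge\theta f(a,0)$. For $a>0$,
$$\frac{f(a_0,0)}{f(a,0)}=\frac{(1-\theta)\big(n-(1-\kappa)a\big)}{n-(1-\kappa)(1-\theta)a}\ge\frac{\kappa(1-\theta)}{\theta+\kappa(1-\theta)}=\theta .$$
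Here the quotient is smallest at $a=n$, and the equality follows from $\kappa(1-\theta)^2=\theta^2$.

*Second inequality.* Suppose $S$ repeats $a'\le a$ of the false negatives and $b'\le b$ of the false positives. Then
$$\begin{aligned}\ell(\mathbf 1_S)-w_0&=f(a_0,0)+w^-(a'-a_0)+\tfrac{b'}b\big(f(a,b)-f(a,0)\big)\\&\le f(a',0)+\tfrac{b'}b\big(f(a',b)-f(a',0)\big)\\&\le f(a',b')\le c(Y,S).\end{aligned}$$
The first step uses convexity in $a$ and (2). The other two use concavity in $b$ and monotonicity.

The total weight is $aw^-+bw^+\le2+1$, which bounds $\ell$. ∎

### A.4 Proof of Theorem 5

Suppose a rounding scheme has ratio $\alpha<\alpha^*$. Choose $\beta$ with $\alpha-1<\beta<1/\sqrt\kappa$, and integers $0<j<m$ with
$$\beta<\frac{m-j}j\le\frac1{\kappa\beta}.$$
Put $\mu=1/(1+\beta)$, $g=(1-\alpha\mu)/4>0$ and $\rho=(m-j)/(j\beta)>1$. None of these depends on $K$.

**Step 1: votes.** Apply Lemma 3 with $\eta\le2g$, and define $\mathbf v_S=\lambda_S(\mathbf P^\top\mathbf u_S+\mathbf o)$. The code $\mathbf z_\pi$ decodes to $D=\mathrm{round}(\mathbb E_\pi\mathbf v_S)$. By (1) and (3),
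$$\mathbb E_\pi c(Y,S)\le\mu\quad\Longrightarrow\quad|Y\cap D|\ge g|Y|\ \text{ and }\ |D|\le|Y|/g .\tag{6}$$
This also holds for $Y=\emptyset$, where a cost below $1$ forces $D=\emptyset$.

Taking $\pi=(1-\mu)\delta_Y+\mu\delta_S$ gives, for all $Y$ and $S$,
$$g|Y|\le\big|\{k:\beta\mathbf v_Y[k]+\mathbf v_S[k]\ge0\}\big|\le|Y|/g .\tag{7}$$
With $Y=S=\emptyset$, we see that $\mathbf v_\emptyset[k]<0$ for all $k$. Rescale each coordinate of the votes so that $\mathbf v_\emptyset[k]=-1$. This changes no decoded set. Two more cases of (7) now give:

- with $Y=\emptyset$, every vote satisfies $\mathbf v_S[k]<\beta$;
- with $Y=[K]$ and $S=\emptyset$, we have $\mathbf v_{[K]}[k]\ge1/\beta$ for at least $gK$ labels.

**Step 2: amplification.** Suppose some set $S$ has $\mathbf v_S[k]\ge h>0$ on a set $W$ of $N\ge4m^2/g^2$ labels. We claim that some set has votes at least $\rho h$ on at least $\epsilon N$ labels, where $\epsilon=g^3/(16m^2)$.

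Let $r=\lfloor g^2N/(4m^2)\rfloor$. Draw disjoint $r$-subsets $G_1,\dots,G_m$ of $W$ uniformly at random, and let $G$ be their union. Put $S_i=G_i\cup\dots\cup G_{i+j-1}$, with indices modulo $m$. Each label of $G$ lies in exactly $j$ of these sets.

Call $k\in G$ *bad* if $k\notin S_i$ and $\mathbf v_{S_i}[k]\ge-h/\beta$ for some $i$. For a given $S_i$, (7) shows that at most $jr/g$ labels of $W$ satisfy this inequality. Conditionally on $S_i$, each label of $W\setminus S_i$ belongs to $G$ with probability at most $2mr/N$. The expected number of bad labels is therefore at most
$$m\cdot\frac{jr}g\cdot\frac{2mr}N\le\frac{g|G|}2 .$$
Fix a draw with at most this many bad labels.

By the choice of $j$ and $m$,
$$c(G,S_i)=\frac{\kappa(m-j)}{j+\kappa(m-j)}\le\mu .$$
Apply (6) with $Y=G$ and $\pi$ uniform on $S_1,\dots,S_m$. At least $g|G|/2$ labels $k\in G$ are not bad and satisfy $\sum_i\mathbf v_{S_i}[k]\ge0$.

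For each such $k$, the sets that omit $k$ contribute less than $-(m-j)h/\beta$ to this sum. So one of the $j$ sets containing $k$ has vote at least $\rho h$. Some single $S_i$ serves at least $gr/2\ge\epsilon N$ of these labels, which proves the claim.

**Step 3: contradiction.** Choose an integer $L\ge0$ with $\rho^L\ge\beta^2$. If $gK\epsilon^L\ge4m^2/g^2$, we can apply Step 2 $L$ times, starting from $S=[K]$ and $h=1/\beta$. This produces a vote of at least $\beta$, contradicting Step 1.

For the rate, let $\kappa=\frac12$ and let $\Delta=\alpha^*-\alpha$ be small. Take $\beta=\sqrt2-\Delta/2$. Choose $(m-j)/j$ in the upper half of its permitted interval, with $m=O(1/\Delta)$. Then $g$ and $\rho-1$ are $\Theta(\Delta)$, and $L=O(1/\Delta)$. The contradiction arises once $\log K$ exceeds a constant times $\Delta^{-1}\log(1/\Delta)$. ∎

### A.5 Proof of Theorem 6

**Part 1.** Let $Z=[0,1]^K$ and predict $\{k:\mathbf p[k]\ge\Theta\}$, with $\Theta$ uniform on $(0,1)$. Give each label in $Y$ the weight $1/n$. Sort the other labels by decreasing score, and give the $i$-th the weight $f(0,i)-f(0,i-1)$. Let $\ell$ be the resulting weighted absolute error.

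Put $F(a,b)=a/n+f(0,b)$, omitting the first term if $n=0$. Summing over the labels shows that $\ell(\mathbf p)$ is the expectation of $F$ at the error counts of the random prediction. The increments of $f(0,\cdot)$ are nonincreasing. Hence $\ell(\mathbf 1_S)\le F(a',b')$ for any $S$ with error counts $(a',b')$.

It therefore suffices to show $f\le F\le2f$. If $n=0$, then $F=f$. Otherwise, with $x=a/n$ and $B=\kappa b/n$,
$$f\le\frac{x+B}{1+B}\le x+\frac B{1+B}=F\le\frac{x+2B}{1+B}\le2f .$$
The expected total cost is thus at most $2\min_S\sum_tc(Y_t,S)+\mathcal R$.

**Part 2.** Suppose the ratio is $\alpha<2$. Fix $\mu\in(\frac12,\frac1\alpha)$. Choose $\xi$, the reciprocal of an integer, with $\alpha\mu<1-13\xi$. Put $\tau=\xi^2/6$ and apply Lemma 3 with $\eta\le\tau$.

Write $-\mathbf o[k]=Q_k(U_k)$, where $Q_k$ is a nondecreasing quantile function and $U_k$ is uniform on $(0,1)$. The variables $U_k$ may be dependent. For each *level* $q\in\{\xi,2\xi,\dots,1-\xi\}$, define the vote
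$$v_S[k,q]=\lambda_S\big((\mathbf P^\top\mathbf u_S)[k]-Q_k(q)\big).$$
When $\mathbf z_\pi$ is decoded, the following holds.

> $(*)$ If $\mathbb E_\pi v_S[k,q]\ge0$, then $k$ is predicted whenever $U_k\le q$. Otherwise $k$ is predicted only if $U_k<q$.

**Step 1: bounds on the votes.** Take $Y=\emptyset$ and $\pi=(1-\tau)\delta_\emptyset+\tau\delta_S$. By (1), the prediction is nonempty with probability at most $3\tau<\xi$. By $(*)$, we have $(1-\tau)v_\emptyset+\tau v_S<0$ at every label and level. The case $S=\emptyset$ lets us rescale each coordinate $(k,q)$ so that $v_\emptyset=-1$. Then $v_S<1/\tau$ everywhere.

Next take $Y=S\ne\emptyset$ and $\pi=(1-\tau)\delta_S+\tau\delta_\emptyset$. The cost is at least half the fraction of $S$ that is missed. That fraction therefore has mean at most $6\tau=\xi^2$. If $v_S[k,q]<\tau$ at some level, then $(*)$ shows that $k$ is missed with probability at least $\xi$. Hence all but a fraction $\xi$ of the members of $S$ have votes at least $\tau$ at every level.

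**Step 2: two sizes that vote alike.** Let $\zeta=(2\mu-1)\tau$. Replace each vote by its maximum with $-2/\tau$, and round it up to a multiple of $\zeta$. Call the resulting vector, indexed by levels, the *colour* of $(S,k)$. The number $N$ of possible colours does not depend on $K$. A colour is *strong* if all its entries are at least $\tau$.

Let $L=N^22^N+1$. Choose integers $n_1,\dots,n_L$ with $n_1\ge\xi^{-2}$ and $n_{i+1}\ge2Nn_i/\xi^3$.

Ramsey's theorem [12] states that, for fixed $r$ and a fixed number of colours, every colouring of the $r$-subsets of a large enough set is constant on the $r$-subsets of some subset of prescribed size. Apply it repeatedly, to subsets of sizes $n_i$, $n_i+1$ and $2$. For large $K$ we obtain $I\subseteq[K]$, with $|I|\ge2n_L$, such that:

- **(a)** For $n_i$-subsets $S\subseteq I$, the colour of the $r$-th smallest member depends only on $i$ and $r$.
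- **(b)** For such $S$ and $k\in I$, the colour of $(S,k)$ is a fixed $\chi_i^-$ if $k<\min S$, and a fixed $\chi_i^+$ if $k>\max S$.
- **(c)** For each level $q$, the probabilities $\Pr(U_k\le q,\,U_l\le q)$, over distinct $k,l\in I$, lie in an interval of length $\xi^2$.

Let $X_i$ be the set of strong colours that occupy at least $\xi n_i/N$ positions in (a). By Step 1, these colours cover all but a fraction $2\xi$ of the positions. By the choice of $L$, there are $i<j$ with the same triple $(X_i,\chi_i^-,\chi_i^+)$. Denote it by $(X,\chi^-,\chi^+)$.

**Step 3: the mixture.** Let $q$ be the largest level at which $x[q]+\chi^\sigma[q]\ge0$ for some $x\in X$ and some sign $\sigma$. Fix such $x$ and $\sigma$. If no level qualifies, put $q=0$ and choose them arbitrarily.

Take $Y,S\subseteq I$ of sizes $n_i$ and $n_j$, with $S$ entirely above $Y$ if $\sigma=+$ and entirely below $Y$ otherwise. Let $\pi=(1-\mu)\delta_Y+\mu\delta_S$. Let $S'$ consist of the members of $S$ with colour $x$, so that $|S'|\ge2|Y|/\xi^2$.

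*Each $l\in S'$ is predicted whenever $U_l\le q$.* This is vacuous if $q=0$. Otherwise $\chi^\sigma[q]\ge-x[q]>-1/\tau-\zeta$, so neither vote was truncated. The mean vote at level $q$ is then at least
$$\mu x[q]+(1-\mu)\chi^\sigma[q]-\zeta\ge(2\mu-1)\tau-\zeta=0 .$$

*Each $k\in Y$ with colour $x'\in X$ is predicted only if $U_k<q+\xi$.* This is vacuous if $q+\xi=1$. Otherwise put $q'=q+\xi$. Colours bound the votes from above, so maximality of $q$ bounds the mean vote at level $q'$ by
$$(1-\mu)x'[q']+\mu\chi^{-\sigma}[q']<(1-2\mu)x'[q']<0 .$$

**Step 4: the cost.** For a label set $A$, let $\phi_A$ be the fraction of its members with $U_k\le q$. The sets $Y$ and $S'$ are disjoint, so expanding the square and using (c) gives
$$\mathbb E(\phi_Y-\phi_{S'})^2\le2\xi^2+\frac1{|Y|}+\frac1{|S'|}\le4\xi^2 .$$
Let $\Xi$ be the fraction of $Y$ with $q<U_k<q+\xi$. Its mean is $\xi$. Let $D$ be the prediction, and apply (3) in two cases.

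- If $\phi_{S'}\ge\xi$, then $|D|\ge2|Y|/\xi$, and so $1-c(Y,D)\le\xi$.
- If $\phi_{S'}<\xi$, then $|Y\cap D|/|Y|\le2\xi+\Xi+\phi_Y\le3\xi+\Xi+|\phi_Y-\phi_{S'}|$.

In both cases, $1-c(Y,D)\le2(3\xi+\Xi+|\phi_Y-\phi_{S'}|)$. Hence $\mathbb E\,c(Y,D)\ge1-12\xi$. But (1) gives $\mathbb E\,c(Y,D)\le\alpha\mu+\eta<1-12\xi$, a contradiction. ∎

### A.6 Proof of Theorem 7

**Lower bound.** By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of all label sets. A greedy choice therefore gives a family of at least $e^{K/8}$ sets with pairwise distances at least $K/4$. Since $c(S,D)\ge|S\triangle D|/(2K)$, distinct members $S,S'$ satisfy
$$c(S,D)+c(S',D)\ge\tfrac18\quad\text{for every }D.\tag{8}$$

Apply Lemma 3 with $\eta<1/80$, and put $\epsilon=1/(20\alpha)$. Let $A$ be the convex hull of the points $\mathbf V_S=\lambda_S(\mathbf u_S,1)\in\mathbb R^{M+1}$, and let $B=A-A$.

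Suppose $\mathbf V_S-\mathbf V_{S'}\in\epsilon B$ for two distinct members of the family. Then $\mathbf V_S+\epsilon\,\mathbb E_\nu\mathbf V=\mathbf V_{S'}+\epsilon\,\mathbb E_{\nu'}\mathbf V$ for some distributions $\nu$ and $\nu'$. The mixtures $(\delta_S+\epsilon\nu)/(1+\epsilon)$ and $(\delta_{S'}+\epsilon\nu')/(1+\epsilon)$ thus have the same code. Now (1) and (8) give $\frac18\le2(\alpha\epsilon+\eta)<\frac18$, which is impossible.

The sets $\mathbf V_S+\frac\epsilon2B$, for $S$ in the family, are therefore disjoint. They lie in one translate of $(1+\frac\epsilon2)B$. Comparing volumes in the span of $B$ gives $e^{K/8}\le(1+40\alpha)^{M+1}$.

**Upper bound.** Split the labels into at most $\lfloor M/2\rfloor$ blocks of size at most $h$. Assign the patterns of each block to distinct points among $2^h$ equally spaced points of the unit circle. Let $\varphi_j(S)$ be the point of $S$ in block $j$. The code set is a product of unit discs, and each block is decoded by largest inner product.

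Given $Y$ and $\mathbf z$, let $\hat Y=\psi(\mathbf z)$ and let $J$ be the set of wrongly decoded blocks. Use the surrogate $0$ if $J$ is empty, and otherwise
$$\ell(\mathbf u)=\frac{c(Y,\hat Y)}{|J|}\sum_{j\in J}\frac{1-\langle\mathbf u_j,\varphi_j(Y)\rangle}2 .$$
For $j\in J$,
$$\langle\mathbf z_j,\varphi_j(Y)\rangle\le\tfrac12\|\varphi_j(Y)+\varphi_j(\hat Y)\|\le\cos(\pi/2^h)\le1-2\cdot4^{-h}.$$
Hence $c(Y,\hat Y)\le4^h\ell(\mathbf z)$.

For a competitor $S$, let $e=|Y\triangle S|$. If $n\ge1$, then (3) gives
$$\ell(\varphi(S))\le\min\Big(1,\frac{h|J|}n\Big)\min\Big(1,\frac e{|J|}\Big)\le h\min\Big(1,\frac en\Big)\le3h\,c(Y,S).$$
If $n=0$, then $\ell(\varphi(S))\le c(Y,S)$ directly. The total cost is therefore at most $3h4^h\min_S\sum_tc(Y_t,S)+4^h\mathcal R$. ∎
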